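# A sharp dimension bound for the regular points of rescaled quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n\ge2$ we construct a continuous quasiconvex function $f$ on $\mathbb R^n$, with $C^2$ level sets and no local minimum, such that for every increasing homeomorphism $\varphi$ of $\mathbb R$, the points where $\varphi\circ f$ has a nonzero gradient form a set of Hausdorff dimension at most $3/2$ if $n=2$, and at most $2$ if $n\ge3$. Both numbers are optimal: some $\varphi$ gives at least this dimension whenever $f$ is continuous, quasiconvex and nonconstant, and its local minima are global.

We also show that, in any Banach space of dimension at least two, the Clarke-Rockafellar optimality condition can hold at all feasible points for all the functions $\varphi\circ f$, with $f$ quasiconvex, locally Lipschitz and without local minimum.

2020 *Mathematics Subject Classification.* 26B25, 49J52, 90C46, 28A78.

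*Key words and phrases.* quasiconvexity, optimality condition, rescaling, subdifferential, Hausdorff dimension.

## 1. Introduction

We are concerned with the problem

$$(\mathcal P)\quad\begin{cases}\text{minimize } f(x),\\ x\in C,\end{cases}$$

for a continuous quasiconvex function $f$ and a closed convex subset $C$ of a Banach space $X$.

In [6], Jaddar and Jabri proved that a solution $x_0$ satisfies

$$0\in\partial f(x_0)+N(C;x_0)\tag{1.1}$$

under three hypotheses:

(i) the set $\{f<f(x_0)\}$ is nonempty and open;

(ii) $\partial f(x_0)$ is nonempty and $w^*$-compact;

(iii) $0\notin\partial f(x)$ for all $x$ near $x_0$ with $f(x)=f(x_0)$.

Some nondegeneracy such as (iii) is needed for (1.1) to say anything, since a point with $0\in\partial f(x_0)$ satisfies (1.1) for every $C$ containing it.

Call $g=\varphi\circ f$ a *rescaling* of $f$ if $\varphi$ is an increasing homeomorphism of $\mathbb R$. Rescaling does not change the solutions of $(\mathcal P)$, but it can remove a degeneracy, as it does for $f(x)=x^3$. It is known that it cannot always produce a convex function: see de Finetti [5], Kannai [7] and, for a smooth example where this fails in every ball, Krylov [8]. In [2], Bolte, Daniilidis, Ley and Mazet gave a convex function whose slope cannot be bounded away from zero, by a change of scale, as one approaches its minimizers. Being convex, that function still satisfies (iii) at every nonminimal point.

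This leaves the following question: on how large a set can a rescaling make the first order condition nondegenerate?

For the subdifferential used in [6], we show that this set may be empty for every rescaling. One may then ask for less. On $\mathbb R^n$, put

$$\operatorname{Reg}(g)=\{p;\ g\text{ is Fréchet differentiable at }p\text{ and }\nabla g(p)\ne0\}.$$

At such a *regular point* $p\in C$, the condition $-\nabla g(p)\in N(C;p)$ is necessary and sufficient for optimality (cf. [1]). Quasiconvex functions are differentiable almost everywhere by Crouzeix's theorem [3], so one might expect a good rescaling to have many regular points. We prove that, for nonconstant continuous quasiconvex functions whose local minima are global, the dimension that can be guaranteed is exactly

$$d_n=\min\Big\{2,\frac{n+1}2\Big\},\qquad n\ge2 .$$

In particular, it stops growing at $n=3$.

Section 2 contains the examples, and Section 3 shows that $d_n$ cannot be lowered.

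We write $S_t(f)=\{f\le t\}$; quasiconvexity means that these sets are convex. $N(C;x_0)$ is the normal cone of convex analysis, and $B_r(x)$ is an open ball. For continuous $g$, the Clarke-Rockafellar subdifferential $\partial g(x)$ consists of the $x^*\in X^*$ such that

$$\langle x^*,v\rangle\le \sup_{\varepsilon>0}\ \limsup_{y\to x,\ t\searrow0}\ \inf_{u\in B_\varepsilon(v)}\frac{g(y+tu)-g(y)}t,\qquad\forall v\in X.$$

In $\mathbb R^n$ we put $m=n-1$ and write points as $p=(x,y)\in\mathbb R^m\times\mathbb R$. The Lebesgue measure of a set $E$ is $|E|$, and its Hausdorff dimension is $\dim E$. We use the mass distribution principle [4]: if $E$ carries a nonzero measure giving mass $O(r^d)$ to the balls of radius $r$, then $\dim E\ge d$.

## 2. Quasiconvex functions with few regular points

Our main example is the following.

**Theorem 2.1.** *Let $n\ge2$ and $0<\gamma<1$. There is a locally $\gamma$-Hölder quasiconvex function $f\colon\mathbb R^n\to\mathbb R$ with no local minimum, whose level sets are graphs of strongly concave $C^2$ functions, and such that every rescaling $g$ of $f$ has the following properties.*

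(a) *$\dim\operatorname{Reg}(g)\le d_n$.*

(b) *Each level set contains at most one point of $\operatorname{Reg}(g)$.*

(c) *$0\in\partial g(p)$ for every $p\in\mathbb R^n$.*

We construct $f$ by prescribing, for each dyadic interval $I$, the vertical distance $D_I(x)$ between the level sets corresponding to the ends of $I$. Where this distance is about $\delta$, the next level set divides it in a ratio that oscillates in $x$ with wavelength about $\sqrt\delta\log(1/\delta)$.

A dyadic interval of generation $j\ge0$ has the form $[i2^{-j},(i+1)2^{-j}[$ with $i\in\mathbb Z$. The one containing $t$ is denoted by $I_j(t)$.

For each integer $l\ge0$, put $\omega_l=e^{6ml}/(l+1)$, and let $\sigma_{2ml},\dots,\sigma_{2ml+2m-1}$ be the $2m$ functions
$$\cos(\omega_lx_i),\quad\sin(\omega_lx_i),\qquad1\le i\le m.$$
Take a smooth $\chi\colon\mathbb R\to[0,1]$, supported in $]-3,3[$ and equal to $1$ on $[-2,2]$, and set
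$$\Theta(x,L)=\sum_{k\ge0}\chi(L-6k)\,\sigma_k(x).$$
At most one term is nonzero, so $|\Theta|\le1$.

Fix $a\in\,]0,1/20]$. We define smooth positive functions $D_I$ on $\mathbb R^m$, together with $L_I=-\log D_I$. In generation $0$, put $D_I=1$. If $I$ has generation $j$ and halves $I^-,I^+$, put

$$D_{I^\pm}=D_I\,\frac{1\pm a\theta_I}2,\qquad
\theta_I(x)=\begin{cases}\tanh x_i,& j\text{ even},\ i\equiv j/2\pmod m,\\ \Theta(x,L_I(x)),& j\text{ odd}.\end{cases}\tag{2.1}$$

Since $|a\theta_I|\le1/20$, we have

$$0.6\le L_{I^\pm}-L_I\le0.8.\tag{2.2}$$

For each $x$ there is therefore a measure $\mu_x$ on $\mathbb R$, without atoms and with full support, such that $\mu_x(I)=D_I(x)$ for all dyadic $I$.

Two lemmas give the properties that we need.

**Lemma 2.1.** *If $a$ is small enough, then for every $I$ of generation $j$,*
$$|\nabla D_I|\le e^{-0.3j},\qquad\|\nabla^2D_I\|\le\frac2{(20+0.6j)^2}.$$

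*Proof.* Let $\Omega(L)=e^{L/2}/(L+20)$ for $L\ge0$. Since $(\log\Omega)'\ge0.45$, (2.2) gives $\Omega(L_{I^\pm})\ge1.3\,\Omega(L_I)$. We show by induction that

$$|\nabla L_I|\le\Omega(L_I),\qquad\|\nabla^2L_I\|\le\Omega(L_I)^2.\tag{2.3}$$

This is clear in generation $0$. On the support of $\chi(L-6k)$, the frequency of $\sigma_k$ is $O(\Omega(L))$. Hence a derivative of $\Theta$ of order at most two, in which $r$ differentiations are in $x$, is $O(\Omega(L)^r)$. The same holds for $\tanh x_i$, because $\Omega\ge1/20$.

By the chain rule, (2.3) for $I$ implies
$$|\nabla\theta_I|\le K\Omega(L_I),\qquad\|\nabla^2\theta_I\|\le K\Omega(L_I)^2,$$
where $K$ depends only on $m$ and $\chi$. Now $L_{I^\pm}=L_I+\log2-\log(1\pm a\theta_I)$. Its gradient is thus at most $(1+O(a))\Omega(L_I)$, and its Hessian is at most $(1+O(a))\Omega(L_I)^2$. For small $a$ these factors are below $1.3$, which gives (2.3) for $I^\pm$.

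Finally, (2.3) yields $|\nabla D_I|\le e^{-L_I/2}$ and $\|\nabla^2D_I\|\le2/(L_I+20)^2$, and we have $L_I\ge0.6j$. □

**Lemma 2.2.** *If $x\ne x'$, there is no $t$ for which $D_{I_j(t)}(x)/D_{I_j(t)}(x')$ has a limit in $]0,\infty[$. In particular, $\mu_x$ and $\mu_{x'}$ are mutually singular.*

*Proof.* If there were such a limit, the quotient of two consecutive ratios would tend to $1$. By (2.1), $\theta_{I_j(t)}(x)-\theta_{I_j(t)}(x')\to0$. The even generations then give $\tanh x_i=\tanh x_i'$ for every $i$, a contradiction.

The ratio converges $\mu_{x'}$-almost everywhere to the density of the absolutely continuous part of $\mu_x$ with respect to $\mu_{x'}$. This density must therefore vanish. □

*Proof of Theorem 2.1.* Put
$$u_t(x)=\int_0^td\mu_x,\qquad\zeta_t(x)=u_t(x)-|x|^2.$$
The function $u_t$ is the sum of the integer $\lfloor t\rfloor$ and of at most one function $D_I$ from each generation $j\ge1$. By Lemma 2.1 it is $C^2$, with $|\nabla u_t|\le3$ and $\|\nabla^2u_t\|\le1$. So the functions $\zeta_t$ are strongly concave, and locally Lipschitz uniformly in $t$. Moreover, $t\mapsto\zeta_t(x)$ is an increasing homeomorphism of $\mathbb R$. Define $f$ by
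$$f(x,\zeta_t(x))=t.$$

Then $f$ is continuous and $S_t(f)=\{y\le\zeta_t(x)\}$ is convex. Since $f$ increases strictly in $y$, it has no local minimum.

An interval of length $\ell\le1$ contains a dyadic interval of length $2^{-j}\ge\ell/4$. The $\mu_x$-measure of the latter is at least $((1-a)/2)^j$, which is at least $2^{-j/\gamma}$ if $a$ is small. With the Lipschitz bound on $\zeta_t$, this shows that $f$ is locally $\gamma$-Hölder.

Now let $g=\varphi\circ f$ be a rescaling, and let $\Delta(I)$ be the increment of $\varphi$ over an interval $I$.

*Property* (b). Let $p=(x,\zeta_t(x))$ be regular. Since $g$ is constant on the graph of $\zeta_t$, we have $\nabla g(p)=\partial_yg(p)\,(-\nabla\zeta_t(x),1)$, so $\partial_yg(p)>0$. Differentiating along the vertical line gives

$$\frac{\Delta(I_j(t))}{D_{I_j(t)}(x)}\longrightarrow\partial_yg(p)\in\,]0,\infty[.\tag{2.4}$$

Two regular points on one level would contradict Lemma 2.2.

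*Property* (a). Put $\varepsilon=ae^{-6m}/5$. We label the point $(x,\zeta_t(x))$ by $(x;t)$. By (2.4), $\operatorname{Reg}(g)$ is a countable union of sets on each of which

$$\Big|\log\frac{\Delta(I_j(t))}{c\,D_{I_j(t)}(x)}\Big|\le\varepsilon,\qquad\forall j\ge j_0,\tag{2.5}$$

with fixed $c>0$ and $j_0$. For such a set, choose $l_0\ge1$ with $12ml_0-1>0.8j_0$. Divide the set into countably many pieces on which $t$ stays in one dyadic interval of generation $0$, and $x$ stays in one cube of side $\pi/\omega_{l_0}$. It is enough to bound the dimension of one piece $E$.

Fix $l>l_0$ and put $\delta=e^{-12ml}$. The *stopping interval* of $(x;t)\in E$ is $I_J(t)$, where $J$ is the first generation with $L_{I_J(t)}(x)\ge12ml$. By (2.2), $J\ge j_0$.

**Claim 2.1.** *If $(x';t')\in E$ and $t'$ belongs to the stopping interval of $(x;t)$, then $|x_i-x_i'|\le\pi/\omega_l$ for every $i$.*

To see this, write $I_j=I_j(t)=I_j(t')$ for $j\le J$. By (2.5),

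$$|L_{I_j}(x)-L_{I_j}(x')|\le2\varepsilon,\qquad j_0\le j\le J.\tag{2.6}$$

Comparing two consecutive generations in (2.1), we obtain
$$|\theta_{I_j}(x)-\theta_{I_j}(x')|\le5\varepsilon/a=e^{-6m},\qquad j_0\le j<J.$$

Let $2ml_0\le k<2ml$. By (2.2), some odd $j$ satisfies $|L_{I_j}(x)-6k|\le1$, and necessarily $j_0\le j<J$. By (2.6), $|L_{I_j}(x')-6k|\le2$. So $\theta_{I_j}$ equals $\sigma_k$ at both points, and $|\sigma_k(x)-\sigma_k(x')|\le e^{-6m}$. Using the sine and the cosine together, we get
$$\big|\sin\big(\omega_r(x_i-x_i')/2\big)\big|\le e^{-6m},\qquad l_0\le r<l.$$
If $|x_i-x_i'|\le\pi/\omega_r$, this implies $|x_i-x_i'|\le\pi e^{-6m}/\omega_r\le\pi/\omega_{r+1}$. Induction from $r=l_0$ proves the claim.

If $I$ is the stopping interval of $(x;t)$, then $e^{-0.8}\delta\le D_I(x)\le\delta$. By (2.5), $\Delta(I)\ge c\delta/e$. The maximal stopping intervals are disjoint and lie in a fixed bounded interval, so there are only $O(1/\delta)$ of them.

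Consider one of them, with left end $t_1$. By Claim 2.1 and (2.6), the points $(x',y')\in E$ whose level is in this interval satisfy
$$\max_i|x_i'-x_i|\le w:=\pi(l+1)\sqrt\delta,\qquad0\le y'-\zeta_{t_1}(x')\le2\delta.$$
These points can be covered by one ball of radius $O(w)$, and also by $O((w/\delta)^m)$ balls of radius $\delta$. Thus $E$ has two coverings:

- one by $O(1/\delta)$ balls of radius $O(\sqrt\delta\log(1/\delta))$;
- one by $O(\delta^{-1-m/2}\log^m(1/\delta))$ balls of radius $\delta$.

Letting $l\to\infty$, we find $\dim E\le\min\{2,1+m/2\}=d_n$.

*Property* (c). Suppose that $0\notin\partial g(p_0)$. By the definition of $\partial g$, there are $c>0$, $h_0>0$ and a neighborhood $U$ of $p_0$ such that

$$\inf_{B_h(p)}g\le g(p)-ch,\qquad\forall p\in U,\quad0<h<h_0.\tag{2.7}$$

Shrink $U$ and $h_0$ so that the $\zeta_t$ have a common Lipschitz constant $\Lambda$ over the region concerned. Then $g(x,y-(1+\Lambda)h)\le\inf_{B_h(x,y)}g$. So near $p_0$ the vertical difference quotients of $g$ are at least $c'=c/(1+\Lambda)$.

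Consequently, there are a dyadic interval $I$ and a ball $B\subset\mathbb R^m$ such that $d\varphi\ge c'\mu_x$ on $I$ for every $x\in B$. Take $M$ distinct points of $B$. Their measures are mutually singular by Lemma 2.2, so
$$\Delta(I)\ge c'M\inf_xD_I(x).$$
The infimum is positive by (2.2), and $M$ is arbitrary. This is a contradiction. □

The even generations in (2.1), and Lemma 2.2, adapt Katok's example of a foliation that is not absolutely continuous, as presented by Milnor [12]. That mechanism accounts for (b) and (c). The dimension bound comes from the odd generations, where the frequency is adjusted to the local distance between the level sets.

The exponent $\gamma=1$ is impossible in Theorem 2.1, because a nonconstant locally Lipschitz function has a nonzero gradient on a set of positive measure. Property (c), however, survives in the Lipschitz class.

**Corollary 2.1.** *On every Banach space $X$ of dimension at least two, there is a locally Lipschitz quasiconvex function $F$, with real analytic level sets and no local minimum, such that $0\in\partial G(x)$ for every rescaling $G$ of $F$ and every $x\in X$.*

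*Thus $F$ satisfies* (i) *and* (ii) *everywhere, no rescaling satisfies* (iii) *anywhere, and every rescaling satisfies* (1.1) *at every point of every closed convex set.*

*Proof.* Take $n=2$. In (2.1), put $\theta_I=0$ in the odd generations; both lemmas remain valid. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|<\pi/4$, each $D_I$ is holomorphic in this strip and bounded there by $((1+a)/2)^j$. Hence $u_t$ is analytic.

Define $f$ as before, now with $\zeta_t=t+u_t-x^2$. It is $1$-Lipschitz in $y$, and therefore locally Lipschitz. The increments of $t\mapsto\zeta_t(x)$ still dominate $\mu_x$. So the proof of (c) shows that no rescaling of $f$ satisfies (2.7) on any open set.

Put $F=f\circ A$, where $A\colon X\to\mathbb R^2$ is linear, continuous and onto. Since $A$ is open, $0\notin\partial(\varphi\circ F)(x)$ would give (2.7) for $\varphi\circ f$ near $Ax$. □

## 3. Rescalings with many regular points

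We now show that the bound $d_n$ is optimal. No smoothness of the level sets is assumed.

**Theorem 3.1.** *Let $n\ge2$, and let $f\colon\mathbb R^n\to\mathbb R$ be continuous, quasiconvex and nonconstant. If every local minimum of $f$ is global, then $f$ has a rescaling $g$ with $\dim\operatorname{Reg}(g)\ge d_n$.*

We first write the level sets as graphs. Take $p_0$ with $f(p_0)>\inf f$, and a closed ball on which $f<f(p_0)$. Direct the $y$-axis from the center of this ball towards $p_0$. Rays that start near $p_0$ and point nearly downwards meet the ball. By quasiconvexity, there is $\Lambda>0$ such that, for points near $p_0$,
$$y'\le y-\Lambda|x'-x|\ \Longrightarrow\ f(x',y')\le f(x,y).$$
If $f(x,y')=f(x,y)$ with $y'<y$, then $f$ is constant near the midpoint of these two points. That midpoint would be a local minimum which is not global. So $f$ increases strictly in $y$ near $p_0$.

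It follows that there are a closed ball $B\subset\mathbb R^m$ and a compact interval $T$ such that, near $p_0$, each level $t\in T$ is the graph of a concave $\Lambda$-Lipschitz function $\zeta_t\colon B\to\mathbb R$. The function $\zeta_t(x)$ is continuous in $(t,x)$ and strictly increasing in $t$. We may replace $T$ by any nondegenerate compact subinterval. Put
$$V=\{(x,\zeta_t(x));\ x\in\operatorname{int}B,\ t\in\operatorname{int}T\},$$
and call $D_I(x)=\zeta_{t_2}(x)-\zeta_{t_1}(x)$ the *width* of $I=[t_1,t_2]\subset T$ at $x$.

The proof rests on two lemmas. The first is a version, for a nested family, of P. McMullen's result on balls touching a convex body from inside [11]. We prove it by a contact argument of Alexandrov-Bakelman-Pucci type.

**Lemma 3.1.** *There are $r>0$ and a compact set $G\subset V$ with $|G|>0$ such that each $p\in G$ lies on the boundary of a closed ball of radius $r$ contained in $S_{f(p)}(f)$.*

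*Proof.* Choose $\overline B_{2r}(z_0)\subset V$. Let $G$ be the set of points that maximize $f$ on some ball $\overline B_r(z)$ with $z\in\overline B_r(z_0)$. This set is compact.

Since $f$ increases strictly in $y$, such a maximizer $p$ lies on the boundary of its ball and on the boundary of $S_{f(p)}(f)$. The latter set contains the ball. It therefore has a unique outer unit normal $\nu(p)$ at $p$, and the center of the ball is $z(p)=p-r\nu(p)$. In particular, $z(G)=\overline B_r(z_0)$.

Let $p,p'\in G$ have normals $\nu,\nu'$. If $f(p')\le f(p)$, then $z(p')+r\nu\in S_{f(p)}(f)$, so $\langle z(p')+r\nu-p,\nu\rangle\le0$. This means that

$$\tfrac r2|\nu-\nu'|^2\le\langle p-p',\nu\rangle.\tag{3.1}$$

In the other case, the same inequality holds with the two points exchanged.

For small $\rho>0$, consider the sets
$$R(p)=\{p+v;\ |v|\le\rho,\ |\langle v,\nu(p)\rangle|\le\rho^2\},$$
whose measure is comparable to $\rho^{n+1}$. Suppose that $R(p)$ meets $R(p')$. Then $|p-p'|\le2\rho$, and both $|\langle p-p',\nu\rangle|$ and $|\langle p-p',\nu'\rangle|$ are at most $2\rho^2+\rho|\nu-\nu'|$. By (3.1), $|\nu-\nu'|=O(\rho)$. Since $\langle\nu-\nu',\nu\rangle=\frac12|\nu-\nu'|^2$, we deduce that

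$$|z(p')-z(p)|=O(\rho),\qquad\langle z(p')-z(p),\nu\rangle=O(\rho^2).\tag{3.2}$$

Take a maximal disjoint family $R(p_1),\dots,R(p_M)$ with $p_i\in G$. By (3.2), $z(G)$ is covered by $M$ sets of measure $O(\rho^{n+1})$. Hence
$$|B_r(z_0)|\le K\,|G+\overline B_\rho(0)|,$$
with $K$ independent of $\rho$. Letting $\rho\to0$ gives $|G|>0$. □

**Lemma 3.2.** *There are a compact set $G'\subset G$ with $|G'|>0$ and constants $K,h_*>0$ with the following property. If $(x,y)\in G'$, $0<h\le h_*$, and $I=[t_1,t_2]\subset T$ satisfies $|\zeta_{t_i}(x)-y|\le h$ for $i=1,2$, then*
$$|D_I(x+v)-D_I(x)|\le K\sqrt h\,|v|,\qquad\forall\,|v|\le\sqrt h.$$

*Proof.* Let $G'$ consist of the $(x,y)\in G$ such that $\{x\}\times[y-2h,y-h]$ meets $G$ for every $h\in\,]0,h_*]$. This set is compact. By Fubini's theorem and the density theorem on vertical lines, $|G'|>0$ for all small $h_*$.

Given $(x,y)$, $h$ and $I$, choose $(x,y'')\in G$ with $y-2h\le y''\le y-h$. Its level $t''$ is at most $t_1$. The inner ball at this point and the Lipschitz bound give a vector $\xi$ such that
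$$\zeta_{t''}(x+v)\ge y''+\langle\xi,v\rangle-K_0|v|^2,\qquad|v|\le\sqrt{h_*},$$
if $h_*$ is small enough. The constant $K_0$ depends only on $r$ and $\Lambda$.

The functions $\psi_i(v)=\zeta_{t_i}(x+v)-y''-\langle\xi,v\rangle$ are concave. They satisfy $\psi_i(0)\le3h$, and $\psi_i(v)\ge-K_0h$ for $|v|\le\sqrt h$. Concavity along rays gives
$$\psi_i(v)-\psi_i(0)\ge-(K_0+3)\sqrt h\,|v|.$$
The matching upper bound follows from $\psi_i(v)+\psi_i(-v)\le2\psi_i(0)$. Since $D_I(x+v)=\psi_2(v)-\psi_1(v)$, the lemma holds with $K=2K_0+6$. □

*Proof of Theorem 3.1.* Fix an even integer $q\ge4$, and put
$$b=q^2/2,\qquad K_1=2K\sqrt m,\qquad\eta=\min\{m^{-1/2},(9bK_1)^{-1}\}.$$

Cut $T$ into finitely many intervals whose widths are everywhere at most $h_*$. Then cover the projection of $G'$ by finitely many very small cubes in $B$. In this way we find an interval $T'\subset T$ and a cube $Q\subset B$, of side $w_0$, such that
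$$w_0^2/\eta^2\le D_{T'}\le h_*\quad\text{on }Q,$$
and such that the points of $G'$ lying over $Q$, with level in $T'$, have positive measure.

We code $x\in Q$ by its sequence of digits in $(\mathbb Z/q\mathbb Z)^m$, and $s\in[0,1]$ by its digits $s_j\in\{0,\dots,b-1\}$. All definitions below are made for digit sequences; the points with several expansions form null sets. Let $Q_j(x)$ be the cube of side $w_j=w_0q^{-j}$ determined by the first $j$ digits of $x$.

Put $I_0(x,s)=T'$. Given $I_j(x,s)$, cut it into $b$ consecutive intervals having equal widths at the center of $Q_j(x)$. Let $I_{j+1}(x,s)$ be the one numbered $s_{j+1}$.

The intersection $I_\infty$ of these intervals satisfies $D_{I_\infty}(x)=D_{I_\infty}(x)/b$, by continuity. It is therefore a single point $\tau(x,s)$. For fixed $x$, the map $s\mapsto\tau(x,s)$ is an increasing homeomorphism of $[0,1]$ onto $T'$. Define the Borel map
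$$\Psi(x,s)=(x,\zeta_{\tau(x,s)}(x)),$$
and put $W=\Psi^{-1}(G')$.

**Claim 3.1.** *Let $(x,s)\in W$, $h_j=D_{I_j(x,s)}(x)$ and $\eta_j=w_j/\sqrt{h_j}$. Then $\eta_j\le(3/4)^j\eta$. The sequence $b^jh_j$ is bounded uniformly on $W$, and it converges to some $\kappa=\kappa(x,s)>0$.*

We have $\eta_0\le\eta$. Suppose that $\eta_j\le\eta$, and apply Lemma 3.2 with $h=h_j$. If any interval $I\subset I_j(x,s)$ is cut into $b$ pieces of equal widths at some point of $Q_j(x)$, then each piece $I'$ satisfies

$$|D_{I'}(x)-D_I(x)/b|\le K_1\eta_jh_j.\tag{3.3}$$

In particular, $|bh_{j+1}/h_j-1|\le bK_1\eta_j\le1/9$. Hence
$$\eta_{j+1}=\eta_j\,(2bh_{j+1}/h_j)^{-1/2}\le\tfrac34\eta_j.$$
So the factors $bh_{j+1}/h_j$ differ from $1$ by a uniformly summable sequence, and the claim follows.

For fixed $x$, the map $\Psi(x,\cdot)$ thus stretches by a bounded factor every $b$-adic interval that meets the section of $W$. If this section is null, so is its image. By Fubini's theorem and the choice of $Q$ and $T'$, we get $|W|>0$.

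*The rescaling.* For a digit $k\in\{0,\dots,b-1\}$, define $P(k)\in(\mathbb Z/q\mathbb Z)^m$ by
$$P(k)=\begin{cases}k\bmod q,&m=1,\\(k\bmod q,\ \lfloor k/q\rfloor,\ 0,\dots,0),&m\ge2.\end{cases}$$
Given a sequence $(\alpha_j)$ in $(\mathbb Z/q\mathbb Z)^m$, let $x(s)$ have the digits $\alpha_j+P(s_j)$. If the $\alpha_j$ are chosen independently and uniformly, then $x(s)$ is uniformly distributed in $Q$ for each $s$. By Fubini's theorem, we can fix $(\alpha_j)$ so that
$$S=\{s;\ (x(s),s)\in W\}$$
has positive measure. By the Borel-Cantelli lemma, we may remove a null set from $S$ so that every $s\in S$ satisfies

$$\operatorname{dist}(s,b^{-j}\mathbb Z)\ge b^{-j}/j^2\quad\text{for all large }j.\tag{3.4}$$

Both $Q_j(x(s))$ and $I_j(x(s),s)$ depend only on $s_1,\dots,s_j$. By induction, the $b^j$ intervals $I_j(x(s),s)$ form a subdivision $\mathcal I_j$ of $T'$, in the same order as the $b$-adic intervals of generation $j$. These subdivisions refine one another, and every nested chain shrinks to a point. Hence there is an increasing homeomorphism $\varphi\colon T'\to[0,1]$ with
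$$\varphi(\tau(x(s),s))=s.$$

**Claim 3.2.** *For $s\in S$, the point $p(s)=\Psi(x(s),s)$ is a regular point of $g=\varphi\circ f$.*

Write $x=x(s)$, and put $Y(s')=\zeta_{\varphi^{-1}(s')}(x)$. For $s'\ne s$ close to $s$, let $j$ be the last generation in which $s'$ belongs to the closed $b$-adic interval of $s$. By (3.4), $|s'-s|\ge b^{-j-1}/(j+1)^2$. Put $J=j+\lceil3\log_bj\rceil$, so that $b^{-J}=o(|s'-s|)$ as $s'\to s$.

All later subdivisions of $I_j(x,s)$ are made at points of $Q_j(x)$. Applying (3.3) repeatedly, we see that every $I\in\mathcal I_J$ contained in $I_j(x,s)$ satisfies
$$|D_I(x)-b^{j-J}h_j|\le2K_1\eta_jh_j.$$
By Claim 3.1, $b^{J-j}\eta_j=O(j^3(3/4)^j)\to0$. So $D_I(x)=(\kappa+o(1))b^{-J}$, uniformly over these intervals. Adding the widths of those lying between the levels $\varphi^{-1}(s)$ and $\varphi^{-1}(s')$ gives
$$Y(s')-Y(s)=(\kappa+o(1))(s'-s).$$
Since $g(x,Y(s'))=s'$, we obtain $\partial_yg(p(s))=1/\kappa$.

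Let $t=\varphi^{-1}(s)$. As $p(s)\in G$, the concave function $\zeta_t$ has a gradient $\xi$ at $x$. As $(x',t')\to(x,t)$, the supergradients of $\zeta_{t'}$ at $x'$ tend to $\xi$, because they are bounded and each of their limits is a supergradient of $\zeta_t$ at $x$. So, if $(x',y')\to p(s)$ and $t'=f(x',y')$,
$$\zeta_{t'}(x)=y'-\langle\xi,x'-x\rangle+o(|x'-x|).$$
We have $g(x',y')=g(x,\zeta_{t'}(x))$. It follows that $g$ is Fréchet differentiable at $p(s)$, with gradient $(-\xi,1)/\kappa$. This proves the claim.

*The dimension.* The map $(x,y)\mapsto(x,g(x,y))$ is differentiable at each point of $p(S)$. This set is therefore a countable union of sets on which the map is Lipschitz, and
$$\dim p(S)\ge\dim\Gamma,\qquad\text{where }\Gamma=\{(x(s),s);\ s\in S\}.$$
We give $\Gamma$ the image of the Lebesgue measure on $S$.

If $m\ge2$, the map $P$ is injective, so the first $j$ digits of $x(s)$ determine those of $s$. A ball of radius $q^{-j}$ then has mass $O(b^{-j})$. Hence
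$$\dim\Gamma\ge\frac{\log b}{\log q}.$$

If $m=1$, consider a ball of radius $\rho=b^{-j}$, and put $J=\lfloor j\log b/\log q\rfloor$. Up to a bounded number of choices, the ball determines $s_1,\dots,s_j$ and the residues modulo $q$ of $s_{j+1},\dots,s_J$. Since $q$ divides $b$, its mass is $O(b^{-j}q^{j-J})=O(\rho^{2-\log q/\log b})$. Hence
$$\dim\Gamma\ge2-\frac{\log q}{\log b}.$$

In both cases, the bound tends to $d_n$ as $q\to\infty$.

Finally, carry out the construction for $q=4,6,8,\dots$ in pairwise disjoint subintervals of the original interval $T$. Compose each $\varphi$ with an increasing affine map, so that it sends its interval $T'$ onto itself, and use the identity elsewhere. This defines one increasing homeomorphism of $\mathbb R$. By (3.4), the levels of the points $p(s)$ are interior to the intervals $T'$, so all these points are regular for the resulting rescaling. Its set of regular points has dimension at least $d_n$. □

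The inequality $b<q^2$, which makes the errors in Claim 3.1 summable, is a discrete form of the condition of Hölder exponent greater than $1/2$ in Young's theory of integration. Magnani, Stepanov and Trevisan [9] use that theory to construct vertical curves in the Heisenberg group. For $m=1$, the digit count above is the usual one for the self-affine carpets of C. McMullen [10].

The hypothesis on local minima cannot be omitted. If $f(x,y)$ is the Cantor function of $y$, then near every point, at arbitrarily small scales, $f$ is constant on a vertical segment whose length is comparable to that scale. So no rescaling has a regular point.

Together, the two theorems answer the question of the introduction.

**Corollary 3.1.** *Let $\mathcal F_n$ be the class of nonconstant continuous quasiconvex functions on $\mathbb R^n$ whose local minima are global. Then*
$$\min_{f\in\mathcal F_n}\ \sup_{g\text{ rescaling of }f}\ \dim\operatorname{Reg}(g)=\begin{cases}3/2,&n=2,\\2,&n\ge3.\end{cases}$$

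The same limit applies to Lagrange multipliers. Let $g$ be any rescaling of the function of Theorem 2.1. Every point $p$ is the unique minimizer of some nonzero linear form $\ell$ under the constraint $g\le g(p)$, and Slater's condition holds. Yet the relation $\ell+\lambda\nabla g(p)=0$ requires $p$ to be regular. It can therefore hold for at most one $p$ on each level, and only on a set of dimension at most $d_n$.

## References

[1] K.J. Arrow, A.C. Enthoven, Quasi-concave programming, *Econometrica*, **29**, 779-800 (1961).

[2] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Transactions of the American Mathematical Society*, **362**, 3319-3363 (2010).

[3] J.-P. Crouzeix, Some differentiability properties of quasiconvex functions on $\mathbb R^n$, in *Optimization and optimal control*, Lecture Notes in Control and Information Sciences, **30**, Springer, 9-20 (1981).

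[4] K. Falconer, *Fractal geometry: mathematical foundations and applications*, Chichester, Wiley, 1990.

[5] B. de Finetti, Sulle stratificazioni convesse, *Annali di Matematica Pura ed Applicata*, **30**, 173-183 (1949).

[6] A. Jaddar, Y. Jabri, A necessary optimality condition for quasiconvex functions on closed convex sets, *Annals of University of Craiova, Math. Comp. Sci. Ser.*, **31**, 43-46 (2004).

[7] Y. Kannai, Concavifiability and constructions of concave utility functions, *Journal of Mathematical Economics*, **4**, 1-56 (1977).

[8] N.V. Krylov, *A note on quasi-convex functions*, arXiv:1711.07105.

[9] V. Magnani, E. Stepanov, D. Trevisan, A rough calculus approach to level sets in the Heisenberg group, *Journal of the London Mathematical Society*, **97**, 495-522 (2018).

[10] C. McMullen, The Hausdorff dimension of general Sierpiński carpets, *Nagoya Mathematical Journal*, **96**, 1-9 (1984).

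[11] P. McMullen, On the inner parallel body of a convex body, *Israel Journal of Mathematics*, **19**, 217-219 (1974).

[12] J. Milnor, Fubini foiled: Katok's paradoxical example in measure theory, *The Mathematical Intelligencer*, **19**, no. 2, 30-32 (1997).
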